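\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cms}[1]{\ensuremath{\textsc{cms}_{#1}}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}

\title{Treewidth, Pathwidth, Treedepth:\\
On the Approximability of Fair Rules in\\ Conditional Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conditional approval voting, a voter's approval on one issue may depend on
the decisions taken on others. The utilitarian rule, Conditional Minisum, is
tractable when the graph of dependencies has bounded treewidth. Finding
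algorithms for its egalitarian counterpart, Conditional Minimax, was left open.
We study the family of rules that joins the two, in which the $\ell_p$ norm of
the voters' dissatisfactions is minimized. Consider any class of dependency
graphs closed under topological minors, and any fixed bound $d\ge3$ on the
number of alternatives per issue. Assuming $\mathrm P\ne\mathrm{NP}$, we prove
that a polynomial-time constant-factor approximation exists exactly when the
class has bounded \emph{treewidth} if $p=1$, bounded \emph{pathwidth} if
$1<p<\infty$ is a fixed rational, and bounded \emph{treedepth} if $p=\infty$.
For Conditional Minimax we also show that, unless NP has quasi-polynomial
algorithms, these classes fall into four levels. Up to an arbitrarily small
loss in the exponent, the best ratio is constant, logarithmic or log-squared in
the size of the election, or else no finite ratio is possible. The main tool is
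a recursive local search for paths with vector costs. In layered graphs of
fixed width $w$ it has ratio $8p(w+1)$ for the $\ell_p$ norm and $O(w\log n)$
for the maximum of $n$ costs, regardless of the length of the graph.
\end{abstract}

\section{Introduction}

Collective decisions often concern many issues at once, and opinions on these
issues are rarely independent. A resident may favor a new bus line provided
that a bridge is built, and oppose it otherwise. Barrot and Lang (2016)
introduced \emph{conditional approval ballots} to let voters express such
opinions. Each outcome then gives each voter a dissatisfaction score, which
counts the issues on which her ballot is not respected.

There are two classical ways to aggregate these scores. \emph{Conditional
Minisum} minimizes their sum, and may overrule the same minority on every
issue. \emph{Conditional Minimax} minimizes the largest score. Both rules are
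NP-hard, so their usefulness depends on how much structure the dependencies
must have before good outcomes can be found. For Conditional Minisum, Markakis
and Papasotiropoulos (2022) identified the relevant condition as bounded
treewidth of the graph that collects all dependencies. They listed algorithms
for Conditional Minimax among their open problems. Their method does not
extend to it, because a dynamic program would have to remember the score of
every voter.

We ask how much expressiveness must be given up in exchange for fairness. To
this end we consider the rule \cms{p}, which minimizes the $\ell_p$ norm of the
scores. It is Conditional Minisum for $p=1$, pays more attention to the
worst-off voters as $p$ grows, and is Conditional Minimax for $p=\infty$.

\paragraph{Contribution.}
We answer the question for every class of dependency graphs closed under
topological minors, and hence for every minor-closed class. The number of
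alternatives per issue is bounded by a fixed $d\ge3$. Assuming
$\mathrm P\neq\mathrm{NP}$, a constant ratio is achievable in polynomial time
if and only if the class has
\begin{itemize}
\item bounded treewidth, when $p=1$;
\item bounded pathwidth, when $1<p<\infty$ is a fixed rational;
\item bounded treedepth, when $p=\infty$.
\end{itemize}
This is Theorem~\ref{thm:main}. In particular, tree-shaped dependencies stop
admitting a constant ratio as soon as $p$ exceeds $1$, whereas sequential
dependencies admit one for every finite $p$. For Conditional Minimax,
Theorem~\ref{thm:minimax} gives nearly matching upper and lower bounds on the
remaining classes. Table~\ref{tab:results} summarizes both theorems.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Class of dependency graphs & $p=1$ & $1<p<\infty$ & $p=\infty$\\
\midrule
bounded treedepth & exact & $O(1)$ & $O(1)$\\[3pt]
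bounded pathwidth, & exact & $O(1)$ & $O(\log n)$,\\
\quad unbounded treedepth & & & not $\log^{1-\varepsilon}(m+n)$\\[3pt]
bounded treewidth, & exact & $O(\log m)$, & $O(\log m\log n)$,\\
\quad unbounded pathwidth & & not $O(1)$ & not $\log^{2-\varepsilon}(m+n)$\\[3pt]
unbounded treewidth & none & none & none\\
\bottomrule
\end{tabular}
\caption{Polynomial-time ratios for \cms{p} with $n$ voters, $m$ issues, fixed
$p$ and fixed $d\ge3$, on classes closed under topological minors. The two
bounds involving $\varepsilon$ assume that NP has no quasi-polynomial
algorithms. The other negative entries assume $\mathrm P\ne\mathrm{NP}$.}
\label{tab:results}
\end{table}

The central step is the algorithm for bounded pathwidth in
Section~\ref{sec:algorithms}. There, outcomes are paths in a layered graph of
bounded width. We improve the current path by replacing one of its segments
with a detour. A detour avoids the current path, so finding a good one is a
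problem of the same kind in a narrower graph, and we solve it recursively. The
analysis shows that the losses at the different levels of the recursion add up
instead of multiplying. The same algorithm handles vector costs in every
problem definable in monadic second-order logic on graphs of bounded pathwidth
(Corollary~\ref{cor:mso}).

Section~\ref{sec:hardness} develops the lower bounds, which need only ballots
in which each issue depends on at most one other.
Section~\ref{sec:characterizations} derives the characterizations. It also
shows that, unless $\mathrm P=\mathrm{NP}$, the best ratio on pathwidth $k$ is
$2^{\Theta(k)}$ for fixed $d\ge3$ and fixed rational $1<p<\infty$.

\paragraph{Related Work.}
The characterization of Markakis and Papasotiropoulos (2022) concerns exact
algorithms and unrestricted domains, and builds on the work of Grohe (2007).
Conditional Minisum was studied further by Amanatidis et al.\ (2024), and
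proportionality under conditional ballots by Brill et al.\ (2023). Minimax
approval voting without dependencies is due to Brams, Kilgour and Sanver
(2007). Our Theorem~\ref{thm:td} extends the threshold rounding that
Caragiannis, Kalaitzis and Markakis (2010) used for it.

Technically, the closest work is on shortest paths with vector costs. For
graphs with $m$ vertices and $n$ cost functions, Li, Xu and Zhang (2024)
approximate the maximum cost within $O(\log m\log n)$. Their algorithm is
quasi-polynomial in general and polynomial for bounded treewidth. Bamas, Li and
Rohwedder (2025) extend this approach to a broad class of dynamic programs. For
finite $p$, Makarychev, Ovsiankin and Tani (2024) and Carlson, Makarychev and
Mosenzon (2026b) obtain constant ratios on series-parallel graphs of bounded
nesting depth, and polylogarithmic ratios on general graphs in quasi-polynomial
time. We know of no earlier algorithm that removes the dependence on $m$ for
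bounded pathwidth. Our ratio for bounded treewidth is of the same kind as these
earlier ones, and we include a short proof for completeness.

On the negative side, Kasperski, Kurpisz and Zieli\'nski (2015) prove
$\log^{1-\varepsilon}$-hardness for min-max representatives selection, and
Lemma~\ref{lem:flat} is a version of that result. Carlson, Makarychev and
Mosenzon (2026a, 2026b) rule out constant ratios on series-parallel graphs for
$p\ge2$, and prove a nearly log-squared bound for $p=\infty$.
Lemma~\ref{lem:deep} follows their idea of composing an instance with itself,
and its second part follows their square-root growth argument. The range
$1<p<2$, which our characterization needs, is not covered by their lower
bounds. We reach it through the classical estimate for the survival of a
critical branching process.

Our algorithms borrow three further ideas. Deleting an end-to-end path to
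reduce pathwidth was used for metric embeddings by Abraham et al.\ (2018).
Bounding marginal costs and absorbing the error is standard in $\ell_p$ load
balancing (Awerbuch et al., 1995) and in smoothness proofs for congestion games
(Roughgarden, 2015). The procedure of Theorem~\ref{thm:greedy} is a recursive
greedy algorithm in the style of Chekuri and P\'al (2005).

\section{Formal Background}

There are $n\ge2$ voters and $m\ge2$ issues $I_1,\dots,I_m$. Issue $I_j$ has an
explicitly listed domain $D_j$ of at most $d$ alternatives. An \emph{outcome}
is an element of $D_1\times\dots\times D_m$. Logarithms are to base $2$, and
inequalities between vectors are coordinatewise.

\paragraph{Voting Format.}
For each issue $I_j$, voter $i$ names a set $N_i^-(I_j)$ of other issues on
which it depends. We call $N_i^-(I_j)\cup\{I_j\}$ the \emph{scope} of the pair
$(i,j)$. The voter lists the assignments to this scope that she approves. She
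is \emph{dissatisfied} with $I_j$ in an outcome $s$ if the restriction of $s$
to the scope is not on her list. Let $\delta_i(s)$ be the number of such
issues, and let $\delta(s)=(\delta_1(s),\dots,\delta_n(s))$. The ballots form a
\emph{profile} $P$, and we put $\Delta=\max_{i,j}|N_i^-(I_j)|$.

\begin{definition}
The \emph{dependency graph} of a profile has the issues as vertices. Two issues
are adjacent if some scope contains both.
\end{definition}

This is the extended global dependency graph of Markakis and Papasotiropoulos
(2022). For $\Delta\le1$ it is the undirected union of the voters'
dependencies. Every scope is a clique, so bounded treewidth implies that
$\Delta$ is bounded.

\paragraph{Voting Rule.}
Let $p\ge1$ be a rational number or $\infty$. We study the following problem.

\begin{center}
\begin{tabular}{lp{10.5cm}}
\toprule
\multicolumn{2}{c}{\cms{p}}\\
\midrule
\textbf{Given:} & A profile $P$ of conditional approval ballots.\\
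\textbf{Output:} & An outcome attaining $\opt_p(P)=\min_s\|\delta(s)\|_p$.\\
\bottomrule
\end{tabular}
\end{center}

An algorithm has \emph{ratio} $\alpha$ if its outcome $s$ always satisfies
$\|\delta(s)\|_p\le\alpha\,\opt_p(P)$. We write $\cms{p}(\G,d)$ for the
restriction to dependency graphs in a class $\G$ and domains of size at most
$d$. QP denotes deterministic quasi-polynomial time.

\begin{example}
A town decides on a bridge ($b$ or $\bar b$) and a bus line ($l$ or $\bar l$).
Three voters approve $b$, and on the second issue they approve only the
combination $bl$. A fourth voter approves $\bar b$ and $\bar l$
unconditionally. The outcomes $bl$, $b\bar l$, $\bar bl$, $\bar b\bar l$ have
dissatisfaction vectors $(0,0,0,2)$, $(1,1,1,1)$, $(2,2,2,1)$, $(2,2,2,0)$. So
\cms{p} selects $bl$ for $p<2$ and the compromise $b\bar l$ for $p>2$.
\end{example}

\paragraph{Graph Parameters.}
A \emph{tree decomposition} of a graph is a tree of vertex sets, called bags,
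such that every edge lies in a bag and the bags containing any given vertex
form a nonempty subtree. Every clique then lies in a bag. The width is the
largest bag size minus one. \emph{Treewidth} is the least possible width, and
\emph{pathwidth} is the least width when the tree must be a path. For fixed
$k$, a decomposition of either kind and of width $k$ can be found in polynomial
time if one exists (Bodlaender, 1996).

An \emph{elimination forest} is a rooted forest on the vertices of the graph
such that every edge of the graph joins a vertex to one of its ancestors. Its
height is the largest number of vertices on a root-to-leaf path, and
\emph{treedepth} is the least possible height. For bounded treedepth, an
optimal forest can be found in polynomial time by trying all roots in each
component and recursing.

A class is \emph{closed under topological minors} if it contains $H$ whenever
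one of its members has a subdivision of $H$ as a subgraph. A graph is
\emph{subcubic} if its maximum degree is at most $3$.

\section{Approximation Algorithms}\label{sec:algorithms}

\subsection{Bounding Marginal Costs}

Our recursive calls work in the presence of costs incurred elsewhere, so their
guarantees must refer to marginal costs. Fix $1<p<\infty$. For
$b,x\in\mathbb R^n_{\ge0}$ let
\[
F(x)=\sum_i x_i^p,\qquad F_b(x)=F(b+x)-F(b).
\]
By convexity, $F_b(x)$ is nondecreasing in $b$. In particular
$F_b(x)\ge F(x)$, that is, $F$ is superadditive.

Fix also an integer $K\ge1$, which will be the number of levels of the
recursion, and let $\beta=1/(4K)$. Define $A_0=p$, $B_0=0$, and
\[
A_{h+1}=\frac{A_h}{1-2\beta},\qquad
B_{h+1}=\frac{B_h+\beta^{1-p}A_h^p}{1-2\beta},\qquad
U_h(b,t)=A_h\sum_i b_i^{p-1}t_i+B_hF(t).
\]
The quantity $U_h(b,t)$ is what a procedure with $h$ levels may pay on top of a
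background $b$ when a solution of cost $t$ is available.

\begin{lemma}\label{lem:U}
The following hold for all nonnegative vectors and all $h\ge0$.
\begin{enumerate}
\item[(i)] If $q=\sum_jq_j$, then $F_b(q)\le\sum_jF_{b+q-q_j}(q_j)$.
\item[(ii)] If $t=\sum_jt_j$ and $b_j\le b'$ for all $j$, then
$\sum_jU_h(b_j,t_j)\le U_h(b',t)$.
\item[(iii)] $U_h(b+q,t)\le\beta F_b(q)+(1-2\beta)\,U_{h+1}(b,t)$.
\item[(iv)] $F_b(t)\le U_h(b+t,t)$ and $F_b(t)\le U_{h+1}(b,t)$.
\item[(v)] $U_K(0,t)\le(8pK)^pF(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write $F_b(q)=\sum_jF_{b+q_1+\dots+q_{j-1}}(q_j)$ and increase each
background to $b+q-q_j$. Part (ii) holds because $U_h$ is nondecreasing in its
first argument and superadditive in its second.

For (iii), fix a coordinate $i$ and put $D=(b_i+q_i)^p-b_i^p$. The function
$y\mapsto y^{1-1/p}$ is subadditive, so
$(b_i+q_i)^{p-1}\le b_i^{p-1}+D^{1-1/p}$. Moreover, every $x\ge0$ satisfies
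\[
xD^{1-1/p}\le\beta D+\beta^{1-p}x^p .
\]
Indeed, the first term suffices if $x\le\beta D^{1/p}$, and the second suffices
otherwise. Taking $x=A_ht_i$ and summing over $i$ gives
\[
U_h(b+q,t)\le\beta F_b(q)+A_h\sum_ib_i^{p-1}t_i+(B_h+\beta^{1-p}A_h^p)F(t),
\]
which is (iii).

For (iv), convexity and $A_h\ge p$ give
$F_b(t)\le p\sum_i(b_i+t_i)^{p-1}t_i\le U_h(b+t,t)$. Applying (iii) with $q=t$
then gives $(1-\beta)F_b(t)\le(1-2\beta)U_{h+1}(b,t)$.

For (v), note that $(1-2\beta)^K\ge1-2\beta K=1/2$. Hence $A_h\le2p$ for
$h\le K$, and $B_K\le2K\beta^{1-p}(2p)^p=\frac12(8pK)^p$.
\end{proof}

To handle $p=\infty$ we use the exponent $p'=\max\{2,\lceil\log n\rceil\}$.
Since $\|x\|_\infty\le\|x\|_{p'}\le2\|x\|_\infty$, a ratio $\alpha$ for
$\ell_{p'}$ gives a ratio $2\alpha$ for $\ell_\infty$.

\subsection{Bounded Pathwidth}

A \emph{layered graph} is a simple directed graph whose vertices are
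partitioned into layers $L_0,\dots,L_r$, with every arc going from one layer to
the next. The layer $L_0$ consists of a source and $L_r$ of a sink. The other
layers are \emph{inner}, and the \emph{width} is the size of the largest inner
layer, or $0$ if there is none. Each arc has a cost in $\Z^n_{\ge0}$, and
$c(Q)$ denotes the total cost of a path $Q$.

\begin{theorem}\label{thm:layered}
Let $H$ be a layered graph of width $w\ge1$ and encoding length $|H|$ that has
a source--sink path. For every fixed rational $p>1$, a deterministic algorithm
finds in time $|H|^{O(w)}$ a source--sink path $Q$ for which $\|c(Q)\|_p$ is
within a factor $8p(w+1)$ of the minimum. For $p=\infty$ the same holds with
the factor $O(w\log n)$.
\end{theorem}

\begin{proof}
Let $p$ be finite, $K=w+1$ and $\eta=\beta/r$. These values stay the same in
all recursive calls. We run $\textsc{Search}(H,0)$, where $Q[u,v]$ denotes the
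segment of $Q$ from $u$ to $v$.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm 1:} $\textsc{Search}(H,b)$
\begin{enumerate}
\item Let $Q$ be any source--sink path. If $H$ has no inner layer, return $Q$.
\item For every two vertices $u,v$ of $Q$ with $u$ before $v$, let $H_{uv}$ be
the subgraph induced by $u$, $v$, and the vertices \emph{outside $Q$} in the
layers strictly between them. If $H_{uv}$ has a $u$--$v$ path, compute
\[
R_{uv}=\textsc{Search}\bigl(H_{uv},\;b+c(Q)-c(Q[u,v])\bigr),
\]
and let $Q_{uv}$ be $Q$ with $R_{uv}$ in place of $Q[u,v]$.
\item If $F_b(c(Q_{uv}))<(1-\eta)F_b(c(Q))$ for some $u,v$, replace $Q$ by
$Q_{uv}$ and go to step~2. Otherwise return $Q$.
\end{enumerate}}}

\begin{claim}\label{cl:search}
Suppose that a call $\textsc{Search}(H,b)$ on a graph of width at most $h$
returns $Q$. Then $F_b(c(Q))\le U_{h+1}(b,c(Q^*))$ for every source--sink path
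$Q^*$ of that graph.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:search}]
We use induction on $h$. If there is no inner layer, then $Q=Q^*$ and
Lemma~\ref{lem:U}(iv) applies. This covers $h=0$.

Otherwise, let $v_0,\dots,v_k$ be the common vertices of $Q$ and $Q^*$ in
order, so that $k\le r$. Put
\[
q=c(Q),\quad t=c(Q^*),\quad q_j=c(Q[v_{j-1},v_j]),\quad
t_j=c(Q^*[v_{j-1},v_j]),\quad b_j=b+q-q_j .
\]
The internal vertices of $Q^*[v_{j-1},v_j]$ avoid $Q$, so this segment is a
path of $H_{v_{j-1}v_j}$. That graph has width at most $h-1$, because $Q$ meets
every layer. Let $x_j$ be the cost of the path $R_{v_{j-1}v_j}$ computed in the
last execution of step~2. By induction, $F_{b_j}(x_j)\le U_h(b_j,t_j)$.

Inserting this path would change $F_b(q)$ by exactly
$F_{b_j}(x_j)-F_{b_j}(q_j)$. Since step~3 rejected it,
\[
F_{b_j}(q_j)\le F_{b_j}(x_j)+\eta F_b(q)\le U_h(b_j,t_j)+\eta F_b(q).
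\]
We sum over $j$ and apply parts (i), (ii) and (iii) of Lemma~\ref{lem:U} in
turn:
\[
F_b(q)\le\sum_jF_{b_j}(q_j)\le U_h(b+q,t)+\beta F_b(q)
\le2\beta F_b(q)+(1-2\beta)U_{h+1}(b,t).
\]
Rearranging proves the claim.
\end{proof}

For $b=0$ and $h=w$, the claim and Lemma~\ref{lem:U}(v) give
$\|c(Q)\|_p\le8p(w+1)\|c(Q^*)\|_p$.

It remains to bound the running time. Let $C\ge2$ bound the sum of all entries
of all arc costs. In every call, $b+c(Q)$ is the cost of a source--sink path of
the original graph, so $F_b(c(Q))\le C^p$. If $c(Q)=0$, no replacement is
possible, and otherwise $F_b(c(Q))\ge1$. A call therefore makes
$O(\eta^{-1}p\log C)$ replacements. Each execution of step~2 makes at most
$r^2$ recursive calls, and the recursion has depth at most $w$. For integer $p$
the total time is thus $(p|H|)^{O(w)}$. This also settles $p=\infty$, by using
the exponent $p'$.

For fixed non-integer $p$, the test in step~3 need not be exact. The claim only
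requires accepting whenever the value falls below $1-\eta$ times its current
level. The time bound only requires rejecting whenever it stays above
$1-\eta/2$ times that level. When $c(Q)\neq0$ we have $F_b(c(Q))\ge1$, so
polynomially many bits of precision suffice.
\end{proof}

\begin{theorem}\label{thm:pw}
For fixed $k$ and $d$, on dependency graphs of pathwidth at most $k$, \cms{p}
has a polynomial-time algorithm with ratio $8p(d^{k+1}+1)$ for every fixed
rational $p>1$, and with ratio $O(d^{k+1}\log n)$ for $p=\infty$.
\end{theorem}

\begin{proof}
Take a path decomposition of width at most $k$ and add an empty bag at each
end. For each bag create a layer whose vertices are the assignments to the bag.
Join assignments in consecutive layers when they agree on their common issues.
The bags containing an issue are consecutive, so source--sink paths correspond
bijectively to outcomes.

Charge each pair $(i,j)$ to one bag that contains its scope. The $i$-th cost of
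an arc entering an assignment is the number of pairs $(i,j)$ charged to that
bag for which the assignment dissatisfies voter $i$ with $I_j$. The path of an
outcome $s$ then has cost $\delta(s)$. Now apply Theorem~\ref{thm:layered} with
$w\le d^{k+1}$.
\end{proof}

The same argument applies outside voting, for instance to $s$--$t$ paths,
perfect matchings, Steiner trees and Hamiltonian cycles.

\begin{corollary}\label{cor:mso}
Fix $k$ and a monadic second-order formula $\varphi(X)$ on labeled graphs,
where $X$ is a set of vertices or edges. Consider graphs of pathwidth at most
$k$ with costs in $\Z^n_{\ge0}$ on vertices and edges. The problem of finding a
set that satisfies $\varphi$ and whose total cost has least $\ell_p$ norm has a
polynomial-time algorithm with ratio $O(p)$ for fixed rational $p>1$, and
$O(\log n)$ for $p=\infty$. The hidden constants depend only on $k$ and
$\varphi$.
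\end{corollary}

\begin{proof}
Write a path decomposition as a word over a fixed alphabet in which each vertex
and each edge is introduced by its own letter. Attach to each such letter a bit
that records membership in $X$. A deterministic finite automaton depending only
on $k$ and $\varphi$ decides from this word whether $\varphi(X)$ holds
(Courcelle, 1990; Arnborg, Lagergren and Seese, 1991). For each position create
a layer of pairs (state, last bit). Arcs follow the transitions, and an arc
with bit $1$ carries the cost of the element introduced. Join the accepting
states of the last layer to a sink and apply Theorem~\ref{thm:layered}.
\end{proof}

\subsection{Bounded Treewidth and Bounded Treedepth}

Both remaining algorithms use an elimination forest. Every scope is a clique,
so it lies on a root-to-leaf path. Charge each pair $(i,j)$ to the deepest
issue of its scope. For an issue $v$ and an assignment $\sigma$ to $v$ and its
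ancestors, let $c(v,\sigma)\in\Z^n_{\ge0}$ count the resulting dissatisfactions
among the pairs charged to $v$. Then $\delta(s)=\sum_vc(v,s)$, where $s$ is
restricted as appropriate.

\begin{theorem}\label{thm:greedy}
Given an elimination forest of height $k$, \cms{p} can be approximated in time
$d^k\cdot\mathrm{poly}(|P|)$ with ratio $8p(k+1)$ for fixed rational $p>1$, and
with ratio $O(k\log n)$ for $p=\infty$. Consequently, for bounded treewidth and
fixed $d$, the respective ratios $O(p\log m)$ and $O(\log m\log n)$ are
achievable in polynomial time.
\end{theorem}

\begin{proof}
Add a dummy root with one alternative, and let $K=k+1$. A call receives an
issue $v$, an assignment $\sigma$ to its proper ancestors, and a background
$b$. It returns an assignment to the subtree of $v$, whose cost is the sum of
the vectors $c(u,\cdot)$ over that subtree.

For each alternative $a$ of $v$ the call builds a candidate. It starts with
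$q=c(v,\sigma a)$. For each child in turn, it makes a recursive call with the
assignment $\sigma a$ and the current background $b+q$, and adds the returned
cost to $q$. It returns a candidate whose value $F_b(q)$ is within a factor
$1/(1-\beta)$ of the smallest; this slack allows finite precision. Each pair
$(v,\sigma)$ receives exactly one call, which gives the running time.

We show by induction that, if the subtree has height at most $h+1$, the
returned value is at most $U_{h+1}(b,t)$, where $t$ is the cost of any
assignment to the subtree. Write $t=t_0+\sum_{j\ge1}t_j$, where $t_0$ is
incurred at $v$ and $t_j$ in the subtree of the $j$-th child. Consider the
candidate that agrees with this assignment on $v$. Its cost is
$q=t_0+\sum_{j\ge1}q_j$, and its recursive calls have backgrounds
$b_j\le b+q$. By Lemma~\ref{lem:U}(iv), induction and Lemma~\ref{lem:U}(ii),
\[
F_b(q)=F_b(t_0)+\sum_{j\ge1}F_{b_j}(q_j)
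\le U_h(b+t_0,t_0)+\sum_{j\ge1}U_h(b_j,t_j)\le U_h(b+q,t).
\]
For a leaf the sums are empty. Lemma~\ref{lem:U}(iii) now gives
$F_b(q)\le\frac{1-2\beta}{1-\beta}U_{h+1}(b,t)\le(1-\beta)U_{h+1}(b,t)$, which
completes the induction. The ratio follows from Lemma~\ref{lem:U}(v), applied
at the root with $b=0$.

Finally, every tree decomposition has a bag whose removal leaves components
with at most half of the vertices. Placing this bag on a path at the top and
recursing on the components gives a forest of height $O(\log m)$ when the
treewidth is bounded.
\end{proof}

For bounded height and bounded domains, the factor $\log n$ can be avoided.

\begin{theorem}\label{thm:td}
For fixed $k$, on dependency graphs of treedepth at most $k$, \cms{\infty} has
a polynomial-time algorithm with ratio $d^k$.
\end{theorem}

\begin{proof}
We use a linear program with a variable $x(v,\sigma)\ge0$ for each issue $v$
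and each assignment $\sigma$ to $v$ and its ancestors. We require
$\sum_ax(v,a)=1$ if $v$ is a root, and $\sum_ax(v,\sigma a)=x(u,\sigma)$ if $v$
has parent $u$. We minimize $T$ subject to every coordinate of
$\sum_{v,\sigma}x(v,\sigma)c(v,\sigma)$ being at most $T$. Every outcome gives
a feasible solution, so $T\le\opt_\infty(P)$.

Choose an outcome $s$ from the roots downwards, always extending the current
assignment by an alternative with the largest variable. Then
$x(v,s)\ge d^{-k}$ for every $v$. Hence
$\delta(s)\le d^k\sum_vx(v,s)c(v,s)$, and so $\|\delta(s)\|_\infty\le d^kT$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hardness}

The lower bounds for bounded treewidth pass through one auxiliary problem,
which consists of nested choices.

\begin{definition}
A \emph{menu} of depth $0$ is a single \emph{item}. A menu of depth $h\ge1$ is
a nonempty list of \emph{questions}. Each question has a nonempty list of
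\emph{answers}, and each answer carries its own menu of depth $h-1$. A
\emph{selection} chooses one answer to each question and, recursively, a
selection in the menu of each chosen answer. We identify a selection with the
set $X$ of items that it reaches.

A \emph{menu instance} is a menu together with sets of items $S_1,\dots,S_n$,
not necessarily distinct. The \emph{loads} of $X$ are the numbers
$|S_i\cap X|$. The instance is \emph{light} if some selection has all loads at
most $1$. It is \emph{$(g,p)$-heavy} if the load vector of every selection has
$\ell_p$ norm at least $g\,n^{1/p}$, where $n^{1/\infty}=1$.
\end{definition}

\subsection{From Menus to Elections}

\begin{lemma}\label{lem:embed}
Fix $p$. Given a menu instance of depth $h\ge1$ with $n$ sets and a number
$g\ge1$, one can construct, in time polynomial in $g$ and the size of the
instance, a profile $P$ with $\Delta\le1$ such that $\opt_p(P)\le n^{1/p}$ if
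the instance is light, and $\opt_p(P)\ge g\,n^{1/p}$ if it is $(g,p)$-heavy.
Any one of the following can be required of the dependency graph and the
domains:
\begin{enumerate}
\item[(a)] a disjoint union of paths, with $d\le2h$;
\item[(b)] a subcubic forest, with $d\le3$;
\item[(c)] treewidth at most $2$, with $d=2$;
\item[(d)] pathwidth at most $2\lceil\log 2h\rceil+2$, with $d\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first allow hard \emph{requirements}, each on one or two issues, and call an
outcome \emph{admissible} if it meets them all. Each item will have its own
issue. Whether the item is \emph{active} will depend on this issue and at most
one other. In each case we ensure the following.
\begin{quote}
$(*)$ Every selection is the set of active items of some admissible outcome.
The set of active items of every admissible outcome contains a selection.
\end{quote}
The graph of a construction joins two issues if they occur together in a
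requirement or in the condition for an item to be active.

\smallskip\noindent\emph{Case (a).}
We build a layered graph of width at most $2h$ recursively. An item is a single
arc. Consider a question whose answers have graphs $H_1,\dots,H_r$. Place these
graphs one after another, so that the sink of $H_j$ and the source of $H_{j+1}$
are distinct vertices of one layer. Add a directed path through all their
sources and another through all their sinks, using new vertices in the
intermediate layers. This increases the width by at most $2$. A path from the
source of $H_1$ to the sink of $H_r$ traverses exactly one $H_j$, and every $j$
is possible. For a menu, concatenate the graphs of its questions by identifying
each sink with the next source.

Source--sink paths now correspond to selections, and exactly one item arc
enters each layer other than the first. Create one issue per layer, with the
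layer as its domain. Require the values of consecutive issues to form an arc.
An item owns the issue that its arc enters, and is active if its arc is used.

\smallskip\noindent\emph{Case (b).}
View the menu as a tree in which menus are AND nodes, questions are OR nodes,
and items are leaves. Split nodes into nodes of the same type until each has at
most two children. Every node is an issue. An AND node or a leaf is \emph{on}
or \emph{off}. An OR node is \emph{off} or names one of its children. Require
that the root is on. For every other node, require that it differs from off
exactly when its parent is on or names it. An item is active if it is on.
Admissible outcomes then correspond to selections.

\smallskip\noindent\emph{Case (c).}
We build a series-parallel graph with two terminals, whose vertices are issues
with values $0$ and $1$. An item is a path $u,y,v$ with terminals $u,v$ and the
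requirement $y=v$. It owns $y$ and is active if $u=1$ and $y=0$. A question is
the series composition of its answers, and a menu is the parallel composition
of its questions. Require the two outermost terminals to have values $(1,0)$.

If the terminals of a menu have values $(1,0)$, then each of its questions has
an answer whose terminals have values $(1,0)$. So the active items contain a
selection. Conversely, given a selection, assign $1$ throughout the answers
before a chosen answer, assign $0$ throughout those after it, and recurse
inside the chosen one.

\smallskip\noindent\emph{Case (d).}
Take the layered graph of case (a). Encode the vertex chosen in each layer by
$e=\lceil\log2h\rceil$ binary issues. Give each item a binary issue that states
whether it is active. For consecutive layers, forbid every pair of codes that
is not an arc, and demand that the item between them is active if its arc is
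used. Each of these conditions is a clause $\lambda_1\vee\dots\vee\lambda_r$.

We enforce such a clause with new issues $y_1,\dots,y_r$ whose values are
\emph{before}, \emph{here} and \emph{after}. Require that $y_1$ is not
\emph{after}, that $y_r$ is not \emph{before}, that \emph{before} is never
immediately followed by \emph{after}, and that $\lambda_j$ is true if $y_j$ is
\emph{here}. These requirements can be met exactly when the clause is true. A
path decomposition goes through the layers and clauses in order. Each bag holds
two codes, one item issue and two consecutive issues $y_j$, so the width is at
most $2e+2$.

\smallskip\noindent\emph{The voters.}
Voter $i$ is dissatisfied with the issue of an item of $S_i$ exactly when that
item is active. She approves everything on the other issues. By $(*)$, the
claimed bounds hold if the minimum is taken over admissible outcomes only.

It remains to remove the requirements. A voter can \emph{audit} a requirement
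by being dissatisfied with one of its issues exactly when it is violated. This
uses at most one dependency. If $p<\infty$, add
$\lceil g\rceil^{\lceil p\rceil}n$ auditors for each requirement. They incur
nothing in an admissible outcome, and they give every other outcome norm at
least $g\,n^{1/p}$.

If $p=\infty$, let $R$ be the number of requirements. Take $\lceil g\rceil R$
disjoint copies of the construction, each with its own $n$ voters. For each
requirement add one voter who audits it in all copies. In the light case, use
the same admissible outcome in every copy. In the heavy case, an admissible
copy contains a voter with dissatisfaction at least $g$. If no copy is
admissible, then some requirement fails in at least $g$ copies, and its auditor
has dissatisfaction at least $g$. Disjoint unions preserve (a)--(d).
\end{proof}

\subsection{Hard Menus}

Throughout this subsection, $\psi$ is a \textsc{3-sat} formula of size $N$. We
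use two standard consequences of the PCP theorem (Arora et al., 1998), the
second together with parallel repetition (Raz, 1998).
\begin{enumerate}
\item[(P1)] There is a constant $0<\gamma\le1/3$ and a polynomial-time map from
$\psi$ to a formula $\psi'$ with three distinct variables in each clause, with
the following properties. If $\psi$ is satisfiable, so is $\psi'$. Otherwise
every assignment falsifies at least a $3\gamma$ fraction of the clauses of
$\psi'$.
\item[(P2)] For $h\ge1$, one can construct in time $N^{O(h)}$ a bipartite graph
on a vertex set $W$, a set $\Sigma$ of labels, and for each edge a constraint
on the labels of its endpoints, with the following properties. If $\psi$ is
satisfiable, some labeling satisfies all edges. Otherwise every labeling
satisfies less than a $4^{-h}$ fraction of them.
\end{enumerate}

For the maximum load, menus of depth one are already hard.

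\begin{lemma}\label{lem:flat}
Given $\psi$ and $h\ge1$, one can construct in time $N^{O(h^22^h)}$ a menu
instance of depth $1$ that is light if $\psi$ is satisfiable and
$(2^h,\infty)$-heavy otherwise.
\end{lemma}

\begin{proof}
Apply (P2). The questions are the tuples in $W^h$, and each has the answer set
$\Sigma^h$. Items are therefore pairs $(u,a)\in W^h\times\Sigma^h$. Two items
$(u,a)$ and $(u',a')$ \emph{clash} if, for some $j$, the labels $a_j,a'_j$
violate an edge between $u_j$ and $u'_j$. The sets $S_i$ are all sets of at
most $2^h$ pairwise clashing items. There are $N^{O(h^2)}$ items, which gives
the time bound.

If a labeling satisfies all edges, apply it coordinatewise to answer every
question. No two selected items clash, so every load is at most $1$.

Suppose that $\psi$ is unsatisfiable, and fix a selection. For $j=h,\dots,0$
and every prefix $u\in W^j$, we find a set $C_u$ of $2^{h-j}$ pairwise clashing
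selected items whose questions begin with $u$. For $j=h$, take the selected
item of question $u$.

Now let $u\in W^{j-1}$. For $v\in W$, let $\Lambda_v$ be the set of $j$-th
labels of the items of $C_{uv}$, so that $1\le|\Lambda_v|\le2^h$. Some edge
$vv'$ is violated by every pair in $\Lambda_v\times\Lambda_{v'}$. Otherwise,
independent uniform labels from the sets $\Lambda_v$ would satisfy each edge
with probability at least $4^{-h}$, contrary to (P2). We can thus take
$C_u=C_{uv}\cup C_{uv'}$. The set obtained for the empty prefix is one of the
$S_i$ and has load $2^h$.
\end{proof}

For finite $p$, Theorem~\ref{thm:layered} and case (a) of
Lemma~\ref{lem:embed} show that menus of bounded depth admit a constant ratio.
Larger gaps must therefore come from depth.

\begin{lemma}\label{lem:deep}
Given $\psi$ and $h\ge1$, one can construct each of the following menu
instances of depth $h$. Both are light if $\psi$ is satisfiable.
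\begin{enumerate}
\item[(i)] In time $N^{O(5^h)}$, an instance that is
$\bigl((1+\gamma h/2)^{1-1/p},\,p\bigr)$-heavy for all $1<p<\infty$ if $\psi$
is unsatisfiable.
\item[(ii)] In time $(Nh)^{O(h)}$, an instance that is
$(\gamma h^2/9,\infty)$-heavy if $\psi$ is unsatisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply (P1), and write truth values as $\pm1$. The \emph{basic menu} has one
question for each variable of $\psi'$, answered by a truth value. It also has
one question for each clause, answered by one of the seven satisfying
assignments of the clause. A \emph{test} is a pair $\tau=(C,x)$ of a clause and
one of its variables. For a sign $\sigma=\pm1$, let $M(\tau,\sigma)$ consist of
the answers to $C$ that set $x$ to $\sigma$, together with the answer $-\sigma$
to $x$. This set has at most five elements.

Let $\alpha$ be a choice of one answer to each question. Let $\alpha_C$ and
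$\alpha_x$ be the values given to $x$ by its answers to $C$ and to $x$, and put
$e_\tau(\alpha)=(\alpha_C-\alpha_x)/2\in\{-1,0,1\}$. Then
\begin{equation}\label{eq:one}
|\alpha\cap M(\tau,\sigma)|
=\frac{1+\sigma\alpha_C}{2}+\frac{1-\sigma\alpha_x}{2}
=1+\sigma e_\tau(\alpha).
\end{equation}
If $\psi$ is satisfiable, some $\alpha$ has $e_\tau(\alpha)=0$ for all tests.
Otherwise every $\alpha$ has $e_\tau(\alpha)\ne0$ for at least a $\gamma$
fraction of the tests, since each clause falsified by the answers to the
variables contributes such a test.

Nest the basic menu to depth $h$. A \emph{node} at level $j$ is a sequence of
$j$ answers. Nodes at levels below $h$ carry a copy of the basic menu, and
nodes at level $h$ are the items. A selection makes a choice $\alpha_u$ at each
node $u$ that it reaches below level $h$.

A \emph{marking} assigns a test and a sign $(\tau_u,\sigma_u)$ to each node
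below level $h$. The root is marked, and the marked children of a marked node
$u$ are those given by the answers in $M(\tau_u,\sigma_u)$. No other node is
marked. Each $S_i$ will be the set of marked items of some marking.

Given a selection and a marking, call a node \emph{live} if it is both reached
and marked, and let $Z_j$ count the live nodes at level $j$. Then $Z_0=1$, the
load is $Z_h$, and \eqref{eq:one} gives
\begin{equation}\label{eq:step}
Z_{j+1}=Z_j+\sum_{u\text{ live at level }j}\sigma_u\,e_{\tau_u}(\alpha_u).
\end{equation}
If $\psi$ is satisfiable, using a satisfying assignment at every reached node
gives $Z_h=1$ for every marking. The instance is then light, whichever markings
we use. We now specify the markings, and analyze them for an unsatisfiable
$\psi$ and an arbitrary fixed selection.

\smallskip\noindent\emph{Part (i).}
Fewer than $5^h$ nodes below level $h$ are marked, and only their pairs affect
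the set of marked items. Create one set $S_i$ for each sequence of $5^h$ pairs
$(\tau,\sigma)$, by handing out the pairs to the marked nodes in breadth-first
order. There are $N^{O(5^h)}$ sets. A uniformly random one is distributed as if
all nodes received independent uniform pairs.

The signs are uniform, so \eqref{eq:step} gives $\mathbb E Z_h=1$. We claim
that, given that a node at level $h-j$ is live, its subtree contains a live
item with probability at most $\pi_j=1/(1+\gamma j/2)$. This is trivial for
$j=0$. For $j\ge1$, let $\theta\ge\gamma$ be the fraction of tests with
$e_\tau(\alpha_u)\neq0$ at the node $u$ in question. By \eqref{eq:one}, $u$ has
zero, one or two live children with probabilities $\theta/2$, $1-\theta$ and
$\theta/2$. The subtrees of the children use independent pairs. With
$\pi=\pi_{j-1}$, the probability is thus at most
\[
(1-\theta)\pi+\frac\theta2(2\pi-\pi^2)
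\le\pi\Bigl(1-\frac{\gamma\pi}{2}\Bigr)
\le\frac{\pi}{1+\gamma\pi/2}=\pi_j .
\]
In particular $\Pr[Z_h>0]\le\pi_h$, and H\"older's inequality gives
\[
1=\mathbb EZ_h\le(\mathbb EZ_h^p)^{1/p}\,\pi_h^{1-1/p}.
\]
The load vector has norm $n^{1/p}(\mathbb EZ_h^p)^{1/p}$, so (i) follows.

\smallskip\noindent\emph{Part (ii).}
Here we need fewer markings, and we use a standard construction of almost
pairwise independent signs (cf.\ Alon et al., 1992). Let $2^\kappa$ be the
least power of two that exceeds both $h^5$ and the total number of answers of
the basic menu. Identify the answers with distinct elements of the field
$\mathbb F_{2^\kappa}$, and view field elements as strings of $\kappa$ bits. A
node $u=(a_1,\dots,a_j)$ defines the polynomial $f_u(X)=\sum_ia_iX^{i-1}$.
Distinct nodes of one level have distinct polynomials, of degree less than $h$.

A \emph{seed} consists of a test $\tau$, a field element $\xi$, a string
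$z\in\{0,1\}^\kappa$ and a sign $\rho$. Used at a level, it gives each node $u$
of that level the test $\tau$ and the sign
\[
\sigma_u=\rho\,(-1)^{\langle z,f_u(\xi)\rangle}.
\]
Create one set $S_i$ for each sequence of $h$ seeds, one per level. There are
$(Nh)^{O(h)}$ sets.

We choose the seeds level by level so as to make $Z_h$ large. If $Z_j>h^2$,
take any seed and choose $\rho$ so that the sum in \eqref{eq:step} is
nonnegative. Suppose that $1\le Z_j\le h^2$. By averaging, there is a test
$\tau$ for which the set $Y$ of live nodes at level $j$ with
$e_\tau(\alpha_u)\ne0$ has size at least $\gamma Z_j$. There are at most $h^4$
pairs of nodes in $Y$, and the polynomials of each pair agree at fewer than $h$
points. So some $\xi$ makes the values $f_u(\xi)$, $u\in Y$, distinct. For
uniform $z$ the cross terms then vanish, and
\[
\mathbb E_z\Bigl(\sum_{u\in Y}(-1)^{\langle z,f_u(\xi)\rangle}
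e_\tau(\alpha_u)\Bigr)^2=|Y|.
\]
Hence suitable $z$ and $\rho$ give
\[
Z_{j+1}\ge Z_j+\sqrt{\gamma Z_j}\ge\bigl(\sqrt{Z_j}+\sqrt\gamma/3\bigr)^2 .
\]
Thus $Z_j$ never decreases, and $\sqrt{Z_j}$ grows by at least $\sqrt\gamma/3$
per level until $Z_j$ exceeds $h^2$. It follows that $Z_h\ge\gamma h^2/9$.
\end{proof}

\subsection{Planar Dependencies}

Markakis and Papasotiropoulos (2022) observed that no finite ratio is possible
when it is hard to decide whether all voters can be satisfied. We need this for
subcubic planar graphs.

\begin{lemma}\label{lem:planar}
Deciding whether $\opt_p(P)=0$ is NP-hard for profiles with $\Delta\le1$, $d=3$
and a subcubic planar dependency graph.
\end{lemma}

\begin{proof}
We reduce from $3$-colorability of planar graphs (Garey, Johnson and
Stockmeyer, 1976). Fix a plane embedding. Replace each vertex by a path that
has one issue for each incident edge, in the cyclic order of these edges. The
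resulting graph is planar and subcubic. The alternatives are the three colors.
For each edge add a voter who is satisfied when its endpoints are equal, if it
is a path edge, and when they differ, if it is an original edge. All voters can
be satisfied exactly when the original graph is $3$-colorable.
\end{proof}

\section{Characterizations}\label{sec:characterizations}

The graphs used in our reductions are exactly those that large treedepth,
pathwidth and treewidth force a class to contain.

\begin{lemma}\label{lem:obstructions}
Let $\G$ be closed under topological minors. If $\G$ has unbounded treedepth,
it contains every disjoint union of paths. If it has unbounded pathwidth, it
contains every subcubic forest. If it has unbounded treewidth, it contains
every subcubic planar graph.
\end{lemma}

\begin{proof}
A depth-first search forest is an elimination forest, so large treedepth forces
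a long path, and $\G$ is closed under subgraphs. Graphs that exclude a fixed
forest as a minor have bounded pathwidth, and graphs that exclude a fixed
planar graph as a minor have bounded treewidth (Robertson and Seymour, 1983,
1986). Finally, every subcubic minor of a graph is a topological minor of it.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\G$ be closed under topological minors, fix $d\ge3$, and let $p\ge1$ be a
fixed rational or $\infty$. Assuming $\mathrm P\ne\mathrm{NP}$, the problem
$\cms{p}(\G,d)$ has a polynomial-time algorithm with a constant ratio if and
only if $\G$ has
\begin{enumerate}
\item[(i)] bounded treewidth, when $p=1$;
\item[(ii)] bounded pathwidth, when $1<p<\infty$;
\item[(iii)] bounded treedepth, when $p=\infty$.
\end{enumerate}
The same holds under the restriction $\Delta\le1$. Part (iii) also holds for
$d=2$.
\end{theorem}

\begin{proof}
Sufficiency follows from the exact algorithm of Markakis and Papasotiropoulos
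(2022) in (i), from Theorem~\ref{thm:pw} in (ii), and from Theorem~\ref{thm:td}
in (iii).

For necessity, suppose that the relevant parameter is unbounded and apply
Lemma~\ref{lem:obstructions}. In (i), any finite ratio would decide the problem
of Lemma~\ref{lem:planar}. In (ii), Lemmas~\ref{lem:deep}(i)
and~\ref{lem:embed}(b) give a gap of $(1+\gamma h/2)^{1-1/p}$ on subcubic
forests. In (iii), Lemmas~\ref{lem:flat} and~\ref{lem:embed}(a) give a gap of
$2^h$ on disjoint unions of paths, with $d\le2$ because the menu has depth $1$.
For each fixed $h$ these reductions run in polynomial time, and both gaps tend
to infinity with $h$. All the profiles constructed have $\Delta\le1$.
\end{proof}

\begin{theorem}\label{thm:minimax}
Let $\G$ be closed under topological minors, and fix $d\ge3$ and
$0<\varepsilon<1$. The following hold for polynomial-time algorithms for
Conditional Minimax on $\G$, with domains of size at most $d$.
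\begin{enumerate}
\item[(i)] If $\G$ has bounded treedepth, a constant ratio is achievable.
\item[(ii)] If $\G$ has bounded pathwidth and unbounded treedepth, the ratio
$O(\log n)$ is achievable, and $O(\log^{1-\varepsilon}(m+n))$ is not, unless
$\mathrm{NP}\subseteq\mathrm{QP}$.
\item[(iii)] If $\G$ has bounded treewidth and unbounded pathwidth, the ratio
$O(\log m\log n)$ is achievable, and $O(\log^{2-\varepsilon}(m+n))$ is not,
unless $\mathrm{NP}\subseteq\mathrm{QP}$.
\item[(iv)] If $\G$ has unbounded treewidth, no finite ratio is achievable,
unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
Parts (i) and (ii) also hold for $d=2$.
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:td}, \ref{thm:pw} and~\ref{thm:greedy}.
Part (iv) follows from Lemmas~\ref{lem:planar} and~\ref{lem:obstructions}. For
the two remaining lower bounds, let $c=\lceil2/\varepsilon\rceil$.

For (ii), use Lemmas~\ref{lem:flat} and~\ref{lem:embed}(a) with
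$g=2^h=\Theta(\log^cN)$. The resulting election has
$\log(m+n)=O(h^2g\log N)=O(g^{1+2/c})$. Since $(1+2/c)(1-\varepsilon)<1$, we
get $\log^{1-\varepsilon}(m+n)=o(g)$.

For (iii), use Lemmas~\ref{lem:deep}(ii) and~\ref{lem:embed}(b) with
$h=\lceil\log N\rceil^c$ and $g=\gamma h^2/9$. Now
$\log(m+n)=O(h\log N)=O(h^{1+1/c})$. Since $(1+1/c)(2-\varepsilon)<2$, we get
$\log^{2-\varepsilon}(m+n)=o(g)$.

In both cases the dependency graph belongs to $\G$ by
Lemma~\ref{lem:obstructions}, and the construction takes quasi-polynomial time.
An algorithm with the stated ratio would therefore put \textsc{3-sat} in QP.
\end{proof}

We close with three consequences that concern the size of the domains and the
dependence of the ratio on the pathwidth.

\begin{corollary}\label{cor:sharp}
Fix a rational $1<p<\infty$ and assume $\mathrm P\ne\mathrm{NP}$. The following
hold for polynomial-time algorithms for \cms{p}.
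\begin{enumerate}
\item[(i)] For fixed $d\ge3$, the best ratio on graphs of pathwidth at most $k$
grows as $2^{\Theta(k)}$.
\item[(ii)] If domain sizes are unrestricted, a class closed under subgraphs
admits a constant ratio if and only if it has bounded treedepth.
\item[(iii)] Even for binary issues and $\Delta\le1$, graphs of treewidth at
most $2$ admit no constant ratio.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds in (i) and (ii) are Theorems~\ref{thm:pw}
and~\ref{thm:greedy}. All lower bounds start from Lemma~\ref{lem:deep}(i). For
(i), let $k\ge4$ and apply Lemma~\ref{lem:embed}(d) with
$h=2^{\lfloor k/2\rfloor-2}$, which gives a gap of $\Omega(2^{k(1-1/p)/2})$.
For (ii), apply Lemma~\ref{lem:embed}(a) with arbitrarily large fixed $h$, and
note that the first statement of Lemma~\ref{lem:obstructions} needs only
closure under subgraphs. For (iii), apply Lemma~\ref{lem:embed}(c) in the same
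way.
\end{proof}

\section{Conclusions and Further Work}

For classes closed under topological minors and fixed $d\ge3$, and assuming
$\mathrm P\neq\mathrm{NP}$, the boundary of constant-factor approximability
moves twice between the utilitarian and the egalitarian rule. It passes from
treewidth to pathwidth as soon as $p>1$, and from pathwidth to treedepth at
$p=\infty$. Conditional Minimax nevertheless has a polylogarithmic
approximation on every class of bounded treewidth.

Several questions remain. For binary issues, we characterized constant-factor
approximability only for $p=\infty$. For $1<p<\infty$, bounded pathwidth
suffices and treewidth $2$ does not, but our results leave the classes in
between, including forests, unresolved. The running time in
Theorem~\ref{thm:layered} is polynomial only for fixed width, and it would be
useful to achieve the same ratio in fixed-parameter time. For fixed $p$, the
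best ratio in width $w$ lies between $\Omega(w^{1-1/p})$ and $O(w)$, and we do
not know its order. Finally, the control problems of Markakis and
Papasotiropoulos (2022) can be posed for the approximate versions of the fair
rules studied here.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}
\noindent\hspace*{-1.5em}Abraham, I., Filtser, A., Gupta, A., \& Neiman, O.
(2018). Metric embedding via shortest path decompositions. In \emph{STOC}.

Alon, N., Goldreich, O., H{\aa}stad, J., \& Peralta, R. (1992). Simple
constructions of almost $k$-wise independent random variables. \emph{Random
Structures \& Algorithms}, 3(3).

Amanatidis, G., Lampis, M., Markakis, E., \& Papasotiropoulos, G. (2024). On
the tractability landscape of the conditional minisum approval voting rule.
arXiv:2412.09005.

Arnborg, S., Lagergren, J., \& Seese, D. (1991). Easy problems for
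tree-decomposable graphs. \emph{Journal of Algorithms}, 12(2).

Arora, S., Lund, C., Motwani, R., Sudan, M., \& Szegedy, M. (1998). Proof
verification and the hardness of approximation problems. \emph{Journal of the
ACM}, 45(3).

Awerbuch, B., Azar, Y., Grove, E., Kao, M.-Y., Krishnan, P., \& Vitter, J.
(1995). Load balancing in the $L_p$ norm. In \emph{FOCS}.

Bamas, \'E., Li, S., \& Rohwedder, L. (2025). Randomized rounding over dynamic
programs. arXiv:2511.03490.

Barrot, N., \& Lang, J. (2016). Conditional and sequential approval voting on
combinatorial domains. In \emph{IJCAI}.

Bodlaender, H. (1996). A linear-time algorithm for finding tree-decompositions
of small treewidth. \emph{SIAM Journal on Computing}, 25(6).

Brams, S., Kilgour, D.~M., \& Sanver, M.~R. (2007). A minimax procedure for
electing committees. \emph{Public Choice}, 132.

Brill, M., Markakis, E., Papasotiropoulos, G., \& Peters, J. (2023).
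Proportionality guarantees in elections with interdependent issues. In
\emph{IJCAI}.

Caragiannis, I., Kalaitzis, D., \& Markakis, E. (2010). Approximation
algorithms and mechanism design for minimax approval voting. In \emph{AAAI}.

Carlson, C., Makarychev, Y., \& Mosenzon, R. (2026a). Hardness of approximation
for shortest path with vector costs. In \emph{SODA}. arXiv:2510.21058.

Carlson, C., Makarychev, Y., \& Mosenzon, R. (2026b). Non-integral
$\ell_p$-shortest path. arXiv:2612.32283.

Chekuri, C., \& P\'al, M. (2005). A recursive greedy algorithm for walks in
directed graphs. In \emph{FOCS}.

Courcelle, B. (1990). The monadic second-order logic of graphs I: Recognizable
sets of finite graphs. \emph{Information and Computation}, 85(1).

Garey, M., Johnson, D., \& Stockmeyer, L. (1976). Some simplified NP-complete
graph problems. \emph{Theoretical Computer Science}, 1(3).

Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction
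problems seen from the other side. \emph{Journal of the ACM}, 54(1).

Kasperski, A., Kurpisz, A., \& Zieli\'nski, P. (2015). Approximability of the
robust representatives selection problem. \emph{Operations Research Letters},
43(1).

Li, S., Xu, C., \& Zhang, R. (2024). Polylogarithmic approximations for robust
$s$-$t$ path. In \emph{ICALP}.

Makarychev, Y., Ovsiankin, M., \& Tani, E. (2024). Approximation algorithms for
$\ell_p$-shortest path and $\ell_p$-group Steiner tree. arXiv:2404.17669.

Markakis, E., \& Papasotiropoulos, G. (2022). On the complexity of winner
determination and strategic control in conditional approval voting.
arXiv:2202.01660.

Raz, R. (1998). A parallel repetition theorem. \emph{SIAM Journal on
Computing}, 27(3).

Robertson, N., \& Seymour, P. (1983). Graph minors I: Excluding a forest.
\emph{Journal of Combinatorial Theory, Series B}, 35(1).

Robertson, N., \& Seymour, P. (1986). Graph minors V: Excluding a planar graph.
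\emph{Journal of Combinatorial Theory, Series B}, 41(1).

Roughgarden, T. (2015). Intrinsic robustness of the price of anarchy.
\emph{Journal of the ACM}, 62(5).
\par\endgroup

\end{document}
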